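# On the price of the uniform norm in learning

Claude

*Autonomous unpublished manuscript*

## Introduction

(1) In the theory of Cucker and Smale [7], a hypothesis space enters the sample error through its covering numbers for the uniform norm, and their argument admits no weaker norm (Chapter I, Remark 6). Their mean square estimate for Laplace eigenfunctions is explicit, since the Li–Yau inequality bounds the eigenvalues through the volume of the domain. Their uniform estimate for the Sobolev space $H^s(X)$, $X\subset\mathbb R^n$, contains an unspecified constant, for which they ask an explicit bound (Chapter I, Section 6). The contrast suggests a question.

> *By what factor does a hypothesis space grow when it is measured in the uniform norm instead of the mean square?*

We call this factor the *price* of the uniform norm. For a Sobolev ball it is the ratio of the entropy numbers for the two norms. We find that it is governed by $\sqrt{n\ln n}$, whatever the domain.

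(a) Uniform covering numbers satisfy an inequality of Li–Yau type (Theorem A). It is explicit, holds for all radii and all bounded open sets, and involves the set only through its volume.

(b) As the radius tends to zero, this inequality is sharp up to an absolute factor in the radius, for every domain, every $n$ and every $s>n/2$ (Theorem B). Within absolute constants the price is
$$\sqrt{\frac{s}{2s-n}\left(n\ln 2n+\frac{n}{2s-n}\right)}.$$
When $n$ and $s/n$ tend to infinity it is $(1+o(1))\sqrt{n\ln n}$.

(c) The uniform unit ball in the span of many Laplace eigenfunctions (Example 5 of [7]) has the volume of a mean square ball of radius $(1+o(1))/\sqrt{n\ln n}$ (Theorem C).

The order of the entropy numbers goes back to Birman and Solomyak [5]; see also [8]. It shows that the price is bounded in terms of $n$, $s$ and $X$, without saying how. For the mean square, Allard and Bölcskei [1], [2] found the exact asymptotic constant, and Mieth [14] gave explicit bounds for approximation numbers. For bounded trigonometric polynomials there are the volume estimates of Kashin and Temlyakov, with constants depending on $n$ (see [18]). We know of no earlier determination of the dependence on $n$ and $s$ for uniform covering numbers.

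(2) Three simple cases help to place the answer.

**Case 1.** Cut $X$ into $N$ cells of equal volume and consider step functions. The uniform unit ball is a cube inscribed in the mean square unit ball. The $N$th root of the ratio of their volumes tends to $\sqrt{2/\pi e}$, and $n$ plays no role.

**Case 2.** For linear approximation of rank $k$ on the torus, Cobos, Kühn and Sickel [6] showed that the price is asymptotic to $\sqrt{kn/(2s-n)}$. This is unbounded in $k$, so linear approximation does not give the right order for covering numbers.

**Case 3.** A random trigonometric polynomial with frequencies in a cube, and with $N$ coefficients, takes roughly $Nn^{n/2}$ weakly correlated values. Each coefficient thus has to control about $n^{n/2}$ Gaussian variables, whose maximum is about $\sqrt{n\ln n}$.

Case 3 is only a guide. The main difficulty is to show that no large family of functions does better than the random one. For this we use the sharp constant in the Hausdorff–Young inequality.

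## Chapter I: An explicit covering estimate

### 1. A formal setting

Let $X\subset\mathbb R^n$ be nonempty, bounded and open, with volume $V$. Functions are real valued, and $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$. Let $P$ be one of the symbols
$$\text{(i)}\quad P(\xi)=(2\pi|\xi|)^{2s},\qquad\qquad \text{(ii)}\quad P(\xi)=\sum_{|\alpha|=s}(2\pi\xi)^{2\alpha},$$
where $s$ is real in (i) and an integer in (ii). Let $H^s_0(X)$ be the closure of $\mathcal C_c^\infty(X)$ in $H^s(\mathbb R^n)$, with the norm
$$\|f\|_P^2=\int P|\hat f|^2,$$
and let $B(X)$ be its closed unit ball. In case (ii) this norm is the top order part of the one in [7]. The full norm, without boundary conditions, is treated in Section 4 of Chapter II.

Unless otherwise stated, $s>n/2$. The elements of $H_0^s(X)$ are then continuous and vanish outside $X$. Put
$$a=\frac n{2s},\qquad \Omega=\{P\le1\},\qquad v=\mathrm{Vol}(\Omega).$$
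By homogeneity, for $F\ge0$ and $\tau>0$,
$$\int F(\tau P(\xi))\,d\xi=v\tau^{-a}\int_0^\infty F(y^{1/a})\,dy.\tag{1}$$

Let $\mathcal N(S,\varepsilon)$ be the least number of closed uniform balls of radius $\varepsilon$, with arbitrary continuous centers, that cover $S$. For the mean square norm $V^{-1/2}\|f\|_2$, the logarithm of the covering number of $B(X)$ is asymptotic to
$$W(\varepsilon)=\frac sn\,v\,V^{1-a}\,\varepsilon^{-n/s}.$$
This follows from Weyl's law and the entropy of ellipsoids [1], [13]. We use it only to interpret the next definition.

**Definition 1.** The *lower* and *upper prices* of $B(X)$ are
$$\varpi^-=\liminf_{\varepsilon\to0}\left(\frac{\ln\mathcal N(B(X),\varepsilon)}{W(\varepsilon)}\right)^{s/n},\qquad \varpi^+=\limsup_{\varepsilon\to0}\left(\frac{\ln\mathcal N(B(X),\varepsilon)}{W(\varepsilon)}\right)^{s/n}.$$

Equivalently, they are the lower and upper limits of the ratio of the $k$th entropy numbers for the two norms. Our estimates involve the constants
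$$\sigma=\min\{1,2s-n\},\qquad t=\sqrt{n\ln n}+6\sqrt{n/\sigma},$$
$$I=\int_0^\infty\frac{dy}{1+y^{1/a}}=\frac{\pi a}{\sin\pi a},\qquad U=e^{2/n}\,t\,I^{s/n}.$$
Note that $I\ge\max\{1,a/(1-a)\}$.

**Theorem A.** *For every $\varepsilon>0$, the set $B(X)$ can be covered by at most*
$$\exp\left(\frac sn\,v\,V^{1-\frac n{2s}}\left(\frac{2U}{\varepsilon}\right)^{n/s}\right)$$
*uniform balls of radius $\varepsilon$ with centers in $B(X)$.*

*Remark 1.* As in [7], let $e_k$ be the infimum of the radii for which $2^k-1$ balls suffice. Theorem A gives, for all $k\ge1$,
$$e_k(B(X))\le Ck^{-s/n},\qquad C=2U\left(\frac{sv}{n\ln2}\right)^{s/n}V^{\frac sn-\frac12}.$$
This is inequality (4) of [7] for $H_0^s(X)$, with an explicit constant. For $H^s(X)$, apply it to a larger open set $X'$ and multiply by the norm of an extension operator $H^s(X)\to H_0^s(X')$.

*Remark 2.* Take $\mathcal H=R\,B(X)$ as hypothesis space, and suppose $|f(x)-y|\le M$ almost everywhere for all $f\in\mathcal H$. By Theorem C* of [7], the sample error is at most $\varepsilon$ with confidence $1-\delta$ once the number of examples satisfies
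$$m\ge\frac{288M^2}{\varepsilon}\left[\frac sn\,vV^{1-a}\left(\frac{48URM}{\varepsilon}\right)^{n/s}+\ln\frac1\delta\right].$$

### 2. Small values of Gaussian fields

Šidák's inequality [16] states that centered, jointly Gaussian variables $Z_i$ satisfy
$$\mathrm{Prob}\{|Z_i|\le c_i\text{ for all }i\}\ge\prod_i\mathrm{Prob}\{|Z_i|\le c_i\}.$$
Combining it with chaining is a standard method, associated with Talagrand (see [11]). We need a version with the right leading constant which sees only the volume of $X$.

**Lemma 1.** *Let $0<\sigma\le1$, $\rho>0$ and $Y\subset\mathbb R^n$. Let $Y'$ be the set of points within $\rho^{-1/n}$ of $Y$. Let $G$ be a continuous centered Gaussian field on $Y'$, vanishing outside $X$, with*
$$\mathbf E\,G(x)^2\le1,\qquad \mathbf E\,(G(x)-G(y))^2\le4\left(9\rho^{1/n}|x-y|\right)^\sigma.\tag{2}$$
*Then, for $t=\sqrt{n\ln n}+6\sqrt{n/\sigma}$,*
$$\mathrm{Prob}\Big\{\sup_Y|G|\le t\Big\}\ge e^{-\rho V/n^2}.$$

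*Proof.* Put $\lambda=\sigma\ln n$ and $b=64(\lambda+30)$. For $j\ge0$ let
$$\ell_j=(9\sqrt n)^{-1}\rho^{-1/n}(4^jb)^{-1/\sigma}.$$
By averaging over translations, some translate $\Gamma_j$ of $\ell_j\mathbb Z^n$ has at most $V\ell_j^{-n}$ points in $X$. For $x\in Y$ let $\pi_jx\in Y'$ be a nearest point of $\Gamma_j$. Then
$$G(x)=G(\pi_0x)+\sum_{j\ge1}\big(G(\pi_jx)-G(\pi_{j-1}x)\big).\tag{3}$$
Call the $j$th term a variable of level $j$.

The points $\pi_jx$ and $\pi_{j-1}x$ differ by at most $(\ell_j+\ell_{j-1})/2$ in each coordinate. By (2), a variable of level $j\ge1$ has standard deviation at most $2^{-j-1}/\sqrt{\lambda+30}$.

A point of $\Gamma_j$ is paired with at most $2^n$ points of $\Gamma_{j-1}$. A point of $\Gamma_{j-1}$ is paired with at most $(\ell_{j-1}/\ell_j+2)^n$ points of $\Gamma_j$. A nonzero variable involves a point of $X$, and $\ell_{j-1}\ge4\ell_j$. So the number of nonzero variables of level $j$ is at most
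$$M_j=4^nV\ell_j^{-n}=\rho V(36\sqrt n)^n(4^jb)^{n/\sigma}.$$

Define $u_j>0$ by
$$u_j^2=\frac n\sigma\big(\lambda+26+2\ln(1+\lambda/30)+6j\big).$$
Then $e^{-u_j^2/2}\le n^{-n/2}(180\cdot20^jb)^{-n/\sigma}$, so $M_je^{-u_j^2/2}\le\rho V5^{-(j+1)n}$. Consider the event that, for every $j$, each variable of level $j$ lies within $u_j$ standard deviations of zero. By Šidák's inequality its probability is at least
$$\prod_j\big(1-e^{-u_j^2/2}\big)^{M_j}\ge\exp\left(-\frac{2\rho V}{5^n-1}\right)\ge e^{-\rho V/n^2}.$$

Finally,
$$u_0\le(\sqrt\lambda+5.1)\sqrt{n/\sigma},\qquad u_j\le1.1\,(1+j/8)\sqrt{(\lambda+30)n/\sigma}.$$
On the event above, (3) therefore gives $|G(x)|\le(\sqrt\lambda+5.1+0.7)\sqrt{n/\sigma}\le t$. □

### 3. A Li–Yau inequality for covering numbers

Theorem A rests on the following statement. The passage from Gaussian measures of small balls to covering numbers is due to Kuelbs and Li [9]. The convexity argument in (4) is that of Berezin [4]; see also [12].

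**Proposition 1.** *Let $E\subset H_0^s(X)$ be a finite dimensional subspace and $\varepsilon>0$. There is a probability measure $Q$ on $E$ such that, for all $f\in E\cap B(X)$,*
$$Q\{g:\|g-f\|_\infty\le\varepsilon\}\ge e^{-W(\varepsilon/U)}.$$

*Proof.* Choose a basis $\{\phi_k\}$ of $E$ which is orthonormal in $\mathcal L^2$ and orthogonal for $\|\ \|_P$. Let $\zeta_k=\|\phi_k\|_P^2$, and put
$$\tau=V\varepsilon^2/t^2,\qquad\Lambda=\tau^{-1/2s},\qquad\rho=v\Lambda^n,\qquad\mu=I\rho V.$$
Bessel's inequality gives $\sum_k|\hat\phi_k(\xi)|^2\le V$. By Jensen's inequality and (1), every convex $F\ge0$ on $(0,\infty)$ satisfies
$$\sum_kF(\tau\zeta_k)\le\sum_k\int F(\tau P)|\hat\phi_k|^2\le\rho V\int_0^\infty F(y^{1/a})\,dy.\tag{4}$$
Write $d_k=1/(1+\tau\zeta_k)$. Apply (4) to $1/(1+y)$ and to $\ln(1+1/y)-1/(1+y)$. The latter is convex since its derivative is $-1/(y(1+y)^2)$. Integration by parts gives $\int_0^\infty\ln(1+y^{-1/a})dy=I/a$, so
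$$\sum_kd_k\le\mu,\qquad\sum_k\left[\ln\left(1+\frac1{\tau\zeta_k}\right)-d_k\right]\le\frac\mu a-\mu.\tag{5}$$

Let $Q$ and $D$ be the laws of $g=\sum g_k\phi_k$ with independent centered Gaussian coefficients, of variances $1/(\mu\zeta_k)$ and $\tau d_k/\mu$ respectively. Let $A=\{g\in E:\|g\|_\infty\le\varepsilon\}$. We first show that
$$D(A)\ge e^{-\mu/n^2}.\tag{6}$$

Let $G=\sqrt{V/\tau}\,g$, where $g$ has law $D$. If $\ell$ is a finite combination of point evaluations, then by Cauchy–Schwarz
$$\mathbf E\,\ell(G)^2=\frac1{I\rho}\sup\big\{\ell(f)^2:f\in E,\ \|f\|_2^2+\tau\|f\|_P^2\le1\big\}\le\int\frac{|\hat\ell(\xi)|^2\,d\xi}{I\rho(1+\tau P(\xi))}.$$
By (1), $1/(I\rho(1+\tau P))$ is a probability density. Hence $\mathbf E\,G(x)^2\le1$. If $\xi$ has this density and $T=(\tau P(\xi))^{1/2s}$, then for $y>0$
$$\mathrm{Prob}\{T>y\}\le\min\left\{1,\frac{a}{(1-a)I}\,y^{n-2s}\right\}\le y^{-\sigma}.$$

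The variance of $G(x+h)-G(x)$ is at most $\mathbf E\min\{4,(2\pi\xi\cdot h)^2\}$. Average over rotations in case (i), and over sign changes of the coordinates in case (ii). By concavity the variance is at most
$$\mathbf E\min\{4,z^2T^2\}\le\int_0^22y\,(z/y)^\sigma dy\le4z^\sigma,$$
where $z=\Lambda|h|/\sqrt n$ in case (i) and $z=\Lambda|h|$ in case (ii).

In case (i), $\Omega$ contains a cube of side $1/(\pi\sqrt n)$. In case (ii), $P$ has at most $2^{3s}$ terms, so $\Omega$ contains a cube of side $1/9$. In both cases $z\le9\rho^{1/n}|h|$. Lemma 1 with $Y=\mathbb R^n$ now gives (6).

We next pass from $D$ to $Q$. With $Z=\mu\|g\|_2^2/\tau$,
$$\frac{dQ}{dD}=e^{Z/2}\prod_k\left(1+\frac1{\tau\zeta_k}\right)^{-1/2}.$$
Under $D$ we have $Z=\sum d_k\gamma_k^2$ with independent standard Gaussians $\gamma_k$. Thus
$$\ln\mathbf E\,e^{(\mathbf EZ-Z)/n}\le\sum d_k^2/n^2\le\mu/n^2.$$
Jensen's inequality on $A$, together with (6), yields $\mathbf E(Z\mid A)\ge\sum d_k-2\mu/n$. Using Jensen's inequality again, and then (5) and (6),
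$$-\ln Q(A)\le\frac12\left(\frac\mu a-\mu\right)+\frac\mu n+\frac\mu{n^2}.$$

Since $A$ is symmetric, for $f\in E\cap B(X)$ we have
$$Q(f+A)=e^{-\mu\|f\|_P^2/2}\int_A\cosh\big(\mu\langle f,g\rangle_P\big)\,dQ\ge e^{-\mu/2}Q(A).$$
Therefore
$$-\ln Q(f+A)\le\frac\mu{2a}\left(1+\frac{4a}n\right)\le\frac\mu{2a}\,e^{4a/n}=W(\varepsilon/U).\qquad\square$$

*Proof of Theorem A.* Take finitely many points of $B(X)$ at mutual distances greater than $\varepsilon$, and let $E$ be their span. The balls of radius $\varepsilon/2$ around them are disjoint. By Proposition 1 there are at most $e^{W(\varepsilon/2U)}$ such points. A maximal family gives the covering. □

## Chapter II: The price

### 1. The main estimate

**Theorem B.** *There are absolute constants $c>0$ and $n_0$ such that the following hold for all bounded open $X\subset\mathbb R^n$ and all $s>n/2$.*

(a) $cU\le\varpi^-\le\varpi^+\le U$.

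(b) *If $n\ge n_0$, then $\varpi^-\ge\sqrt{n(\ln n-3)}$. Consequently, uniformly in $X$,*
$$\varpi^\pm=(1+o(1))\sqrt{n\ln n}\qquad\text{as }n\to\infty\text{ and }s/n\to\infty.$$

(c) *If $s/n\to1/2$ with $2s-n\ge1$, then $\varpi^-\ge(\frac12-o(1))\,U$.*

The function $I^{s/n}\sqrt{1-a}$ of $a\in(0,1)$ is continuous, positive, and tends to $1$ at both ends. So part (a) gives the formula displayed in the Introduction.

The upper bound will follow from Proposition 1. For the lower bounds we use a volume estimate when $s/n$ is large, and sums of peaks when $s/n$ is near $1/2$. Both depend on Beckner's inequality [3]: for $q\ge2$ and $p=q/(q-1)$,
$$\int|\hat w|^q\le\beta_q^{n/2}\|w\|_p^q,\qquad\beta_q=p^{q-1}/q.$$
Here $\beta_2=1$ and $\beta_q\le e/q$, while $\beta_j\le3/4$ for integers $j\ge3$. For a probability density $w\le1/\rho$ it gives
$$\int|\hat w|^q\le\beta_q^{n/2}/\rho,\tag{7}$$
with strict inequality if $w<1/\rho$ almost everywhere.

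### 2. Volumes of uniform balls

Let $E$ be an $N$-dimensional space of bounded functions vanishing outside $X$. Define
$$\omega(E)=\left(\frac{\mathrm{Vol}\{f\in E:\|f\|_\infty\le1\}}{\mathrm{Vol}\{f\in E:\|f\|_2^2\le V\}}\right)^{1/N}\le1.$$
The next result says that $\omega(E)$ is small whenever the frequencies of $E$ nearly fit in a set of volume $N/V$, the least that Bessel's inequality allows. The shape of this set is irrelevant.

**Proposition 2.** *Let $n$ exceed a suitable absolute constant. Let $\Sigma\subset\mathbb R^n$ be bounded, measurable and symmetric, of volume $\rho=N/V$. For an orthonormal basis $\{\phi_k\}$ of $E$ put*
$$\Delta=\frac1N\sum_k\int_{\mathbb R^n\setminus\Sigma}|\hat\phi_k|^2.$$
*If $\gamma$ is a standard Gaussian vector in $\mathbb R^N$, then*
$$\omega(E)\le\frac{\sqrt N}{\mathbf E|\gamma|}\left(\frac1{\sqrt{n(\ln n-2)}}+e^{-n/20}+\sqrt\Delta\right).$$

The idea is that a Gaussian field with frequencies in $\Sigma$ can be almost recovered from the places where its modulus exceeds $u=\sqrt{n(\ln n-2)}$. Let $\varphi$ be the standard Gaussian density and put
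$$\Psi(y)=\frac{\operatorname{sign}(y)\,\mathbf 1_{\{|y|>u\}}}{2\varphi(u)}=\sum_{j\text{ odd}}b_j\frac{\mathrm{He}_j(y)}{\sqrt{j!}},$$
where $\mathrm{He}_j$ are the monic Hermite polynomials. Since $\int_u^\infty\mathrm{He}_j\,\varphi=\mathrm{He}_{j-1}(u)\varphi(u)$, we have $b_j=\mathrm{He}_{j-1}(u)/\sqrt{j!}$ for odd $j$. In particular $b_1=1$. We set $b_j=0$ for even $j$.

**Lemma 2.** *For large $n$, $\ \sum_{j\ge3}b_j^2\beta_j^{n/2}\le e^{-n/10}$.*

*Proof.* Let $\gamma_1$ be a standard Gaussian variable. From $\mathrm{He}_k(u)=\mathbf E(u+i\gamma_1)^k$ we get $|\mathrm{He}_k(u)|\le(u+\sqrt k)^k$. So for $j\le n$,
$$b_j^2\le\left(\frac{4en\ln n}j\right)^j,$$
and this bound increases with $j$ in that range.

The terms with $3\le j\le\sqrt n$ thus add up to at most $e^{O(\sqrt n\ln n)}(3/4)^{n/2}=O(e^{-n/8})$. Those with $\sqrt n<j\le n$ add up to at most $n(4e\ln n)^n(e/\sqrt n)^{n/2}=O(e^{-n})$. For the rest, note that
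$$\sum_jb_j^2=\mathbf E\,\Psi(\gamma_1)^2\le\frac1{2u\varphi(u)}\le e^{u^2/2}.$$
Hence the terms with $j>n$ add up to at most $e^{u^2/2}(e/n)^{n/2}=e^{-n/2}$. □

*Proof of Proposition 2.* Let $A$ be the uniform unit ball of $E$, and let $\Xi$ be white noise on $\mathcal L^2(\mathbb R^n)$. Urysohn's inequality (see [15]) says that a convex body has at most the volume of the Euclidean ball with the same mean width. Thus
$$\sqrt V\,\omega(E)\,\mathbf E|\gamma|\le\mathbf E\sup_{h\in A}\Xi(h).\tag{8}$$

Let $r$ be the Fourier transform of $\mathbf 1_\Sigma/\rho$, so that $Sh=\rho\,r*h$ is the projection onto the frequencies in $\Sigma$. The field $G(x)=\sqrt\rho\,\Xi(r(\cdot-x))$ has covariance $r(x-y)$ and variance $1$. Moreover
$$\Xi(h)=\sqrt\rho\,\langle h,\Psi(G)\rangle+\sqrt\rho\,\langle h,G-\Psi(G)\rangle+\Xi(h-Sh).$$
We bound the expected supremum over $A$ of each term.

Since $\mathbf E|\Psi(G(x))|\le1/u$, the first term contributes at most $\sqrt\rho\,V/u=\sqrt{VN}/u$.

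The field $G-\Psi(G)$ has covariance $\sum_{j\ge3}b_j^2r(x-y)^j$. By Young's inequality, (7) and Lemma 2,
$$\mathbf E\,\langle\phi_k,G-\Psi(G)\rangle^2\le\sum_{j\ge3}b_j^2\int|r|^j\le e^{-n/10}/\rho.$$
Since $\|h\|_2\le\sqrt V$ on $A$, the second term contributes at most $\sqrt{VN}\,e^{-n/20}$.

In the same way, the third contributes at most $\sqrt V\,(\sum_k\|\phi_k-S\phi_k\|_2^2)^{1/2}=\sqrt{VN\Delta}$. Inserting the three bounds in (8) finishes the proof. □

Now let $\zeta_1\le\zeta_2\le\cdots$ be the eigenvalues of the form $\|f\|_P^2$ on $H_0^s(X)$ relative to $\mathcal L^2$. Let $\phi_k$ be corresponding orthonormal eigenfunctions, and $E_N$ the span of the first $N$. The following classical facts are proved in Appendix A.

**Lemma 3.** *For every $s>0$:*

(a) $\zeta_k\le(1+o(1))(k/vV)^{1/a}$ *as $k\to\infty$;*

(b) *if $E=E_N$ and $\Sigma=\Lambda\Omega$ with $v\Lambda^nV=N$, then $\Delta\to0$ as $N\to\infty$.*

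Since $\mathbf E|\gamma|\sim\sqrt N$, Proposition 2 and part (b) give an absolute $n_0$ such that
$$\limsup_{N\to\infty}\omega(E_N)\le\frac1{\sqrt{n(\ln n-3)}}\qquad\text{for }n\ge n_0.\tag{9}$$

**Proposition 3.** *For all $n$ and $s>n/2$, $\ \varpi^-\ge1/\limsup_N\omega(E_N)\ge1$.*

*Proof.* Let $w>\limsup\omega(E_N)$ and $N=\lfloor vV(Vw^2\varepsilon^2)^{-a}\rfloor$. A uniform ball of radius $\varepsilon$ meets $E_N$ in a convex set $K$, and $(K-K)/2$ lies in the uniform $\varepsilon$-ball of $E_N$. By the Brunn–Minkowski inequality, $K$ has at most the volume of that ball.

The set $B(X)\cap E_N$ is an ellipsoid with semi-axes $\zeta_k^{-1/2}$. Comparing volumes and using Lemma 3(a), we get for small $\varepsilon$
$$\ln\mathcal N(B(X),\varepsilon)\ge-\frac12\sum_{k\le N}\ln(\zeta_kVw^2\varepsilon^2)\ge\frac1{2a}\sum_{k\le N}\ln\frac Nk-o(N).$$
The right side is asymptotic to $N/2a$, and hence to $w^{-n/s}W(\varepsilon)$. □

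### 3. Random sums of peaks

Volumes do not detect the growth of $U$ as $s$ approaches $n/2$. In that range the entropy is carried by the positions of narrow peaks.

**Proposition 4.** (a) *Fix $0<\eta\le1/4$. As $n\to\infty$, uniformly in $X$ and in $n/2<s\le n$,*
$$\varpi^-\ge(1-o(1))\,\big(a\eta^{2-2a}\big)^{s/n}\,\frac{1-3\eta}{2+2\eta}\,I^{s/n}\sqrt{n\ln n}.$$

(b) *If $2s-n\le1$, then $\varpi^-\ge c\,I^{s/n}\sqrt{n/\sigma}$ with an absolute constant $c>0$.*

*Proof.* Fix $0<\eta\le1/4$, $0<\theta<\eta^2$ and $q\ge2$. The Fourier transform $\psi_0$ of the probability density $1/(vI(1+P))$ satisfies
$$\psi_0(0)=1,\qquad\|\psi_0\|_P^2<\frac1{vI},\qquad\int\psi_0^2<\frac1{vI},\qquad\int|\psi_0|^q<\frac{\beta_q^{n/2}}{vI},$$
the last two by (7). By density in $H^s(\mathbb R^n)$, some $\psi_1\in\mathcal C_c^\infty(\mathbb R^n)$ has the same four properties.

Let $Y\subset X$ be compact, of volume $V'>0$. For large $\Lambda$ put
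$$\psi=\psi_1(\Lambda\,\cdot),\qquad L=\lfloor\theta vI\Lambda^nV'\rfloor,\qquad f=\sum_{i=1}^L\kappa_i\,\psi(\cdot-x_i)\in H_0^s(X).$$
Here the $x_i$ are uniform in $Y$, the $\kappa_i$ are uniform signs, and all are independent. For every $x$,
$$\sum_i\mathbf E\,\psi(x-x_i)^2\le\theta,\qquad\sum_i\mathbf E\,|\psi(x-x_i)|^q\le\theta\beta_q^{n/2}.\tag{10}$$

The mean of $\|f\|_P^2$ is $L\|\psi\|_P^2\le\theta V'\Lambda^{2s}$. By Plancherel's theorem its variance is at most
$$\frac{2L^2}{V'}\int P^2|\hat\psi|^4=O\big(\Lambda^{-n}L^2\|\psi\|_P^4\big).$$
So with $R=(1+\eta)\sqrt{\theta V'}\,\Lambda^s$, the probability that $f\in R\,B(X)$ tends to $1$ as $\Lambda\to\infty$.

Let $\varepsilon=(1-3\eta)/2R$ and $\mathcal N=\mathcal N(B(X),\varepsilon)$. Partition $R\,B(X)$ into $\mathcal N$ measurable cells of uniform diameter at most $1-3\eta$, and add its complement as one more cell. Let $J$ be the cell containing $f$. Let $f'$ be a copy of $f$ drawn independently conditionally on $J$. Write $\mathcal I$ for mutual information. Independence of the $x_i$ and the data processing inequality give
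$$\ln(\mathcal N+1)\ge\mathcal I(x_1,\dots,x_L;J)\ge\sum_i\mathcal I(x_i;J)\ge\sum_i\mathcal I(x_i;f').$$

By (10) and Chebyshev's inequality, $|f(x_i)|\ge1-\eta$ with probability at least $1-\theta/\eta^2$. So $|f'(x_i)|\ge2\eta$ with probability at least $1-\theta/\eta^2-o(1)$.

Suppose that $\mathrm{Prob}\{|f(x)|\ge2\eta\}\le p_0<1$ for all $x$ and all large $\Lambda$. Under the product of the laws of $x_i$ and $f'$, the event $|f'(x_i)|\ge2\eta$ then has probability at most $p_0$. Data processing for this event gives
$$\mathcal I(x_i;f')\ge(1-\theta/\eta^2-o(1))\ln(1/p_0)-\ln2.$$
Sum over $i$, divide by $W(\varepsilon)$, and let first $\Lambda\to\infty$ and then $V'\to V$. We obtain
$$(\varpi^-)^{2a}\ge2aI\,\theta^{1-a}\left(\frac{1-3\eta}{2+2\eta}\right)^{2a}\left[\left(1-\frac\theta{\eta^2}\right)\ln\frac1{p_0}-\ln2\right].\tag{11}$$

For (a), take $\theta=\eta^2/(n\ln n)$ and $q=n/\ln n$. By (10), the probability that some $|\psi(x-x_i)|$ exceeds $n^{-2}$ is at most
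$$n^{2q}(e/q)^{n/2}=e^{2n}(e\ln n/n)^{n/2}.$$
By Bernstein's inequality, the sum of those terms of $f(x)$ with $|\psi(x-x_i)|\le n^{-2}$ reaches $2\eta$ in modulus with probability at most
$$2\exp\left(-\frac{4\eta^2}{2\theta+4\eta/(3n^2)}\right)\le2e^{-n\ln n}$$
for large $n$. So we may take $\ln(1/p_0)=(\frac12-o(1))\,n\ln n$, and (11) gives (a).

For (b), take $\eta=1/4$, $q=2$ and $\theta=e^{-n/\sigma}/16$. Chebyshev's inequality allows $p_0=4\theta$, and the bracket in (11) is then at least $n/2\sigma$. Here $a\ge1/2$ and $1-a=\sigma/2s$, so $\theta^{1-a}\ge1/4e$. Thus $(\varpi^-)^{2a}\ge c'In/\sigma$ with $c'$ absolute. This implies (b), since $1\le2a\le2$. □

### 4. Sobolev balls

*Proof of Theorem B.* For the upper bound we use the usual random covering argument. Fix $\eta>0$. By Theorem A there is an $\eta\varepsilon$-net $F\subset B(X)$ with $\ln\#F=O(\varepsilon^{-n/s})$. Apply Proposition 1 to the span of $F$, and draw
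$$\big\lceil(1+\ln\#F)\,e^{W(\varepsilon/U)}\big\rceil$$
independent points from $Q$. With probability at least $1-1/e$, every element of $F$ is within $\varepsilon$ of one of them. Hence
$$\ln\mathcal N(B(X),(1+\eta)\varepsilon)\le W(\varepsilon/U)+O(\ln(1/\varepsilon)).$$
Letting $\eta\to0$ gives $\varpi^+\le U$.

The inequality in (b) follows from (9) and Proposition 3. The asymptotic formula follows because $I^{s/n}\to1$ as $s/n\to\infty$.

In (c) the hypotheses force $n\to\infty$, $a\to1$ and $\sigma=1$. Apply Proposition 4(a) and then let $\eta\to0$.

It remains to prove $\varpi^-\ge cU$. Enlarge $n_0$ if necessary, and let $c$ denote positive absolute constants. If $n\ge n_0$, then $\varpi^-\ge cI^{s/n}\sqrt{n\ln n}$. This follows from Proposition 4(a) when $s\le n$, and from part (b) when $s>n$, since $I^{s/n}$ is then bounded. It suffices when $\sigma=1$. When $\sigma<1$, combine it with Proposition 4(b).

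If $n<n_0$ and $2s-n\le1$, Proposition 4(b) suffices by itself. If $n<n_0$ and $2s-n>1$, then $U$ is bounded and we use $\varpi^-\ge1$. □

Example 3 of [7] uses the unit ball $B^*(X)$ of $H^s(X)$ for the norm $\|f\|_s^2=\sum_{|\alpha|\le s}\int_X(D^\alpha f)^2$.

**Corollary 1.** *Let $X$ have smooth boundary, let $s$ be an integer, and let $P$ be as in* (ii). *Then $B^*(X)$ has the same lower and upper prices as $B(X)$. In particular, Theorem B holds for $B^*(X)$.*

*Proof.* Intersecting either ball with a closed subspace of finite codimension does not change its prices. Indeed, the orthogonal component can be covered with precision $\eta\varepsilon$ at logarithmic cost $O(\ln(1/\varepsilon))$. By Rellich's theorem, terms of order less than $s$ can be made arbitrarily small on such a subspace.

Thus $\|f\|_s\le(1+\eta)\|f\|_P$ on a subspace of finite codimension in $H_0^s(X)$. So the prices of $B^*(X)$ are at least those of $B(X)$.

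Conversely, let $\mathrm{Ext}$ be Stein's extension operator [17], and $Z$ a bounded open neighborhood of $\partial X$. Choose $\chi\in\mathcal C_c^\infty(X)$ and $\chi'\in\mathcal C_c^\infty(Z)$, with values in $[0,1]$, such that $\chi+\chi'=1$ on $X$. Then $f=\chi f+\chi'\,\mathrm{Ext}f$ on $X$. By Leibniz's rule, on a subspace of finite codimension,
$$\|\chi f\|_P\le(1+\eta)\|f\|_s,\qquad\|\chi'\,\mathrm{Ext}f\|_P\le(\|\mathrm{Ext}\|+1)\|f\|_s.$$
By Theorem A, the second parts can be covered with precision $\eta\varepsilon$ at logarithmic cost $C_\eta\mathrm{Vol}(Z)^{1-a}\varepsilon^{-n/s}$, with $C_\eta$ independent of $Z$. Let $\mathrm{Vol}(Z)\to0$ and then $\eta\to0$. □

### 5. Eigenfunctions of the Laplacian

Let $X$ have smooth boundary, and let $\mathcal H_N$ be the span of the first $N$ Dirichlet eigenfunctions of the Laplacian. Its uniform balls are the hypothesis spaces of Example 5 in [7].

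**Theorem C.** *For $n\ge n_0$ and every such $X$,*
$$\frac{1-\sqrt2/n}{\sqrt{n\ln n}+6\sqrt n}\le\liminf_{N\to\infty}\omega(\mathcal H_N)\le\limsup_{N\to\infty}\omega(\mathcal H_N)\le\frac1{\sqrt{n(\ln n-3)}}.$$

*Proof.* We have $\mathcal H_N=E_N$ for $s=1$, so the upper bound is (9). For the lower bound put $t=\sqrt{n\ln n}+6\sqrt n$ and $\Lambda=\zeta_N^{1/2}$. Fix a compact $Y\subset X$ and let
$$A_Y=\{f\in\mathcal H_N:\ |f|\le1\text{ on }Y,\ \|f\|_2^2\le V\}.$$
Define $\omega_Y$ as $\omega(\mathcal H_N)$ was defined, with $A_Y$ in the numerator. We first estimate $\omega_Y$.

Fix $0<\eta<1$ and put $\rho=(1+2\eta)N/V$. By Lemma 3(a), $\rho\ge(1+\eta)v\Lambda^n$ for large $N$. By truncating a suitable Schwartz function, choose a radial $h_1\in\mathcal C_c^\infty(\mathbb R^n)$ with
$$\hat h_1\ge1\text{ on }\Omega,\qquad\int\hat h_1^2\le(1+\eta)v,\qquad\int P\hat h_1^2\le v.$$
This is possible because $\int_\Omega P<v$. Let $h=\Lambda^nh_1(\Lambda\,\cdot)$.

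For large $N$, the mean value property of eigenfunctions gives $h*\phi_k=\hat h(\xi_k)\phi_k$ near $Y$, where $P(\xi_k)=\zeta_k$. By Bessel's inequality, every finite combination $\ell$ of point evaluations near $Y$ satisfies
$$\sum_{k\le N}\ell(\phi_k)^2\le\int\hat h^2|\hat\ell|^2.$$
Let $g$ be a standard Gaussian vector of $\mathcal H_N$. Near $Y$, the field $g/\sqrt\rho$ therefore has variance at most $1$, and its increments have variance at most $\min\{4,\Lambda^2|x-y|^2/n\}$. Since $\Lambda/\sqrt n\le\pi\rho^{1/n}$, it satisfies (2) with $\sigma=1$.

Also $\mathrm{Prob}\{\|g\|_2>6\sqrt N\}\le e^{-12N}$. So Lemma 1 gives, for large $N$,
$$\mathrm{Prob}\{g\in t\sqrt\rho\,A_Y\}\ge\tfrac12e^{-(1+2\eta)N/n^2}.$$
Among sets of given volume, the centered ball has the largest Gaussian measure. Here that ball has radius $y\sqrt N$ with $y=t\,\omega_Y\sqrt{1+2\eta}$. If $y<1$, its measure is at most $e^{-N(1-y)^2/2}$. Comparing the two bounds and letting $\eta\to0$, we find
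$$\liminf_N\omega_Y\ge(1-\sqrt2/n)/t.\tag{12}$$

It remains to control $X\setminus Y$. Let $Z$ be a bounded open neighborhood of $\partial X$. Choose $\chi\in\mathcal C_c^\infty(Z)$ with values in $[0,1]$ and equal to $1$ near $\partial X$, and then choose $Y$ so that $\chi=1$ on $X\setminus Y$.

Fix an integer $r>n/2$. Elliptic regularity gives $\|f\|_j\le C\Lambda^j$ for $f\in A_Y$ and $j\le r$. So for large $N$ the functions $\chi\,\mathrm{Ext}f$ have norm at most $C'\Lambda^r$ in $H_0^r(Z)$, with $C'$ independent of $Z$. Since $\Lambda^n=O(N)$, Theorem A covers $A_Y$ by at most
$$\exp\big(C''\,\mathrm{Vol}(Z)^{1-n/2r}N\big)$$
closed subsets, each of diameter at most $2$ in the uniform norm on $X\setminus Y$.

Let $K$ be one of largest volume. Then $(K-K)/2$ lies in the uniform unit ball of $\mathcal H_N$, and by Brunn–Minkowski its volume is at least that of $K$. Thus
$$\omega(\mathcal H_N)\ge\omega_Y\exp\big(-C''\,\mathrm{Vol}(Z)^{1-n/2r}\big).$$
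Use (12) and let $\mathrm{Vol}(Z)\to0$. □

### 6. Final remarks

*Remark 3.* The logarithm of the covering number, which is what enters Remark 2, exceeds its mean square counterpart by the price raised to the power $n/s$. For the least admissible integer $s=\lfloor n/2\rfloor+1$, the price has order $n\sqrt{\ln n}$ and this factor has order $n^2\ln n$. Our lower bounds concern covering numbers as $\varepsilon\to0$. They are not lower bounds on the number of examples a learner needs.

*Remark 4.* We have not found the exact leading constant when $s/n$ stays bounded. As $n\to\infty$, our upper and lower bounds differ by a factor of at most $1.24$ for $s\ge2n$, and by a factor of $2$ in the regime of Theorem B(c).

## Appendix A: Eigenvalues and frequencies

Part (a) of Lemma 3 is one half of Weyl's law, and we prove it by Landau's trace argument [10]. Part (b) examines near equality in the argument of Li and Yau [12].

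*Proof of Lemma 3.* (a) Fix $0<\eta<1$. Let $S$ be the projection onto the frequencies in $\Lambda\Omega$, and let $\rho=v\Lambda^n$. For $\chi\in\mathcal C_c^\infty(X)$ with $0\le\chi\le1$, the operator $T=S\chi^2S$ satisfies $0\le T\le1$ and
$$\operatorname{tr}T=\rho\int\chi^2,\qquad\operatorname{tr}T^2=\rho\left(\int\chi^4+o(1)\right)\quad\text{as }\Lambda\to\infty.$$
The second formula holds because the square of the kernel of $S$, divided by $\rho$, is an approximate identity.

The number of eigenvalues of $T$ in $[1-\eta,1]$ is at least $\operatorname{tr}T-\eta^{-1}\operatorname{tr}(T-T^2)$. This is at least $(1-\eta)\rho V$ for suitable $\chi$ and large $\Lambda$. For $g$ in the span of the corresponding eigenvectors, $\|\chi g\|_2^2\ge(1-\eta)\|g\|_2^2$.

If $\xi\notin(1+\eta)\Lambda\Omega$ and $\xi'\in\Lambda\Omega$, then $P(\xi)^{1/2}\le C_\eta|\xi-\xi'|^s$. Since $\hat\chi$ decays rapidly, Young's inequality gives
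$$\|\chi g\|_P\le((1+\eta)\Lambda)^s\|\chi g\|_2+C\|g\|_2,$$
with $C$ independent of $\Lambda$. By the min-max principle, $\zeta_k\le((1+2\eta)\Lambda)^{2s}$ for $k\le(1-\eta)\rho V$ and large $\Lambda$. Since $\eta$ is arbitrary, (a) follows.

(b) Let $\Phi=\sum_{k\le N}|\hat\phi_k|^2$. Then $\Phi\le V$ and $\int\Phi=N=V\,\mathrm{Vol}(\Sigma)$. By (a) and (1),
$$\int(P-\Lambda^{2s})(\Phi-V\mathbf 1_\Sigma)=\sum_{k\le N}\zeta_k-V\int_\Sigma P\le o(N\Lambda^{2s}).$$
The integrand on the left is nonnegative. Hence $\int_{(1-\eta)\Sigma}(V-\Phi)=o(N)$ for every $0<\eta<1$, and
$$N\Delta=\int_\Sigma(V-\Phi)\le\big(1-(1-\eta)^n\big)N+o(N).$$
Let $\eta\to0$. □
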